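# THE BEST ATTAINABLE LIPSCHITZ CONSTANT IN THE PROXIMAL MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear rate guaranteed for the proximal multiplier method with weight $\mu$ depends on a Lipschitz constant $a_\mu$, which in finite dimensions is finite for almost every perturbation of the problem. We determine how small a well-chosen perturbation can make it. Consider convex programs with $n\ge2$ variables and $1\le m\le n$ constraints, scaled so that unit perturbations keep solutions and multipliers in unit balls. If null sets of perturbations are neglected, the worst-case answer is of the order of the largest of $1$, $\mu^2$ and the logarithmic mean of $\mu^2n$ and $m$. For variational inequalities it is of the order of their arithmetic mean. For programs with one constraint, no null set need be neglected. For such programs in Hilbert space, a Lipschitz estimate may be unattainable, and the critical Hölder exponent is $1/2$.

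## 1. INTRODUCTION

Consider the family of problems

$$\text{(P)}\qquad \text{minimize } f_0(x)-v\cdot x\ \text{ over } x\in X \text{ with } f_i(x)+u_i\le0,\quad i=1,\dots,m,$$

indexed by the perturbation $w=(v,u)$. The $f_i$ are differentiable convex functions on a real Hilbert space $H$, and $X\subset H$ is nonempty, closed and convex. Until §6 we take $H=R^n$. Write $S(w)$ for the set of Kuhn-Tucker pairs $(x,y)$.

The proximal multiplier method of Rockafellar [1] adds the term $\mu^2|x-x^k|^2/2c$ to the augmented Lagrangian with penalty parameter $c$. With exact minimization, its asymptotic contraction factor on the problem indexed by $\bar w$ is at most $a_\mu/(a_\mu^2+c^2)^{1/2}$, where

$$a_\mu(\bar w)=\limsup_{\substack{(v,u)\to(\bar v,\bar u)\\ (x,y)\in S(v,u)}}\frac{|(\mu(x-\bar x),\,y-\bar y)|}{|(\mu^{-1}(v-\bar v),\,u-\bar u)|}.\tag{1}$$

Here $S(\bar w)=\{(\bar x,\bar y)\}$, and $a_\mu=\infty$ if the pair is not unique. It is shown in [1], by means of Mignot's theorem [2], that $a_\mu$ is finite for almost every $\bar w$ with $S(\bar w)\neq\emptyset$. When finite, it decreases as $\mu\searrow0$ to the constant $a_0$ of the usual multiplier method.

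Suppose we are free to choose the perturbation. How small can we make $a_\mu$, and how small must $\mu$ be before the proximal term costs nothing?

To fix a scale, let $W=\{(v,u):|v|\le1,\ |u|\le1\}$. Call the problem *normalized* if there is a pair $(x_0,y_0)$ such that

$$\emptyset\ne S(w)\subset\{(x,y):|x-x_0|\le1,\ |y-y_0|\le1\}\quad\text{for all }w\in W.$$

For a normalized program, $a_0\le2$ on a set of positive measure, whatever $n$ and $m$ may be (§2). For $\mu>0$ the situation is different. Put

$$s=\mu^2n,\qquad \ell=1+|\log(s/m)|,\qquad L=\frac{\max\{s,m\}}{\ell},\qquad \kappa(n,m,\mu)=\max\{1,\mu^2,L\}.\tag{2}$$

The logarithmic mean $(s-m)/(\log s-\log m)$ lies between $L$ and $2L$.

We prove in §4 that every normalized convex program has $a_\mu\le50\kappa$ on a subset of $W$ of positive measure. When $n\ge2$ and $m\le n$, some normalized program has $a_\mu\ge\kappa/12$ almost everywhere in $W$, and indeed everywhere if $m=1$. Thus, for $\mu=1$, a single linear constraint can force a constant of order $n/\log n$ at every perturbation, and this order is exact. In §5 we show that for variational inequalities the almost-everywhere bounds hold with $\max\{s,m\}$ in place of $\kappa$. In §6 we find the critical Hölder exponent, $1/2$, for convex programs with one constraint in Hilbert space.

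The genericity theorems of Spingarn and Rockafellar [3] and of Drusvyatskiy and Lewis [4] are qualitative. Anagnostides and Sandholm [5] give polynomial bounds on an error bound constant for matrix games with randomly perturbed payoffs. Li and Li [6] show that, under additional hypotheses, primal and dual error bounds together yield one for the Kuhn-Tucker system. Our examples show that good primal and dual constants, each attainable separately, need not be attainable together. In Hilbert space, the closest results are those of Fabian [7] and Kenderov [8]. The first gives a dense set of Lipschitz points when $m=0$, and the second gives generic continuity of monotone operators, without a rate.

Several of our tools are borrowed. The area formula was applied to monotone mappings by Alberti and Ambrosio [9]. Proposition 2 is the Alexandrov-Bakelman-Pucci argument with sliding paraboloids, as in [10]. The examples are laminates, in the manner of Müller and Šverák [11] and of Conti, Faraco and Maggi [12], with layers that branch near the boundary as in Kohn and Müller [13]. The main point here is that the quantity produced by the paraboloid argument can be conserved exactly under lamination. This is why the upper and lower bounds agree.

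## 2. TWO VOLUME ESTIMATES

Let $A:R^n\to R^n$ be continuous and monotone. For the associated variational inequality, $S(v,u)$ consists of the pairs with $x\in X$, $y\ge0$ and

$$v-A(x)-\sum_i y_i\nabla f_i(x)\in N_X(x),\qquad f_i(x)+u_i\le0,\qquad y_i[f_i(x)+u_i]=0,\tag{3}$$

where $N_X$ is the normal cone. Problem (P) is the case $A=\nabla f_0$. We define $a_\mu$ and normalization as before.

The mapping $S$ is maximal monotone [1, Proposition 1]. By [2], it is single-valued and differentiable at almost every interior point of its domain. At such a point, write

$$\nabla S=\begin{pmatrix}P&K\\K'&Q\end{pmatrix},\qquad\text{so that}\qquad a_\mu=\left\|\begin{pmatrix}\mu^2P&\mu K\\ \mu K'&Q\end{pmatrix}\right\|.$$

Let $\Lambda=\operatorname{diag}(I_n/n,\,I_m/m)$ and $M=\Lambda^{1/2}\,\nabla S\,\Lambda^{1/2}$. Then

$$a_\mu=\|DMD\|,\qquad D=\operatorname{diag}(\sqrt s\,I_n,\ \sqrt m\,I_m).\tag{4}$$

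**Proposition 1**

*For a normalized variational inequality, the mean of $\|M\|$ over $W$ is at most $e^2$.*

**Proof**

On the points of $W$ where $S$ is differentiable, define
$$\Phi(w)=w+\Lambda\big(S(w)-(x_0,y_0)\big).$$
This mapping is injective, because $\Lambda^{-1}\Phi$ is strongly monotone. Its image lies in the product of balls of radii $1+1/n$ and $1+1/m$, whose volume is at most $e^2$ times that of $W$.

The Jacobian determinant is $\det(I+M)$. Since $h\cdot Mh\ge0$, we have $|(I+M)h|^2\ge|h|^2+|Mh|^2$. All singular values of $I+M$ are therefore at least $1$, and the largest is at least $\|M\|$. Hence $|\det(I+M)|\ge\|M\|$, and the area formula gives the result.

For a convex program, let $\varphi(v,u)$ be the negative of the optimal value in (P). The Kuhn-Tucker conditions show that, for $(x,y)\in S(v,u)$,

$$\varphi(v',u)\ge\varphi(v,u)+x\cdot(v'-v),\qquad \varphi(v,u')\le\varphi(v,u)-y\cdot(u'-u).\tag{5}$$

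In particular, $\varphi$ is convex in $v$ and concave in $u$ on any product of balls where $S$ has nonempty values.

**Proposition 2**

*For a normalized convex program and any $\alpha,\beta>1$, the proportion of $W$ on which $\|P\|\le\alpha$ is at least $(1-1/\alpha)^n$. The proportion on which $\|Q\|\le\beta$ is at least $(1-1/\beta)^m$.*

**Proof**

Fix $u$, and let $B$ be the closed unit ball of $R^n$. Taking the supremum of the affine minorants in (5), extend $\varphi(v,u)-x_0\cdot v$ from $B$ to a convex 1-Lipschitz function $g$ on $R^n$. Let $\Gamma$ be the closed set of $v\in B$ for which some $p$ satisfies

$$g(v+h)\le g(v)+p\cdot h+\tfrac\alpha2|h|^2\quad\text{for all }h.\tag{6}$$

Convexity forces $p=\nabla g(v)$, so $|p|\le1$.

If $|b|\le1-1/\alpha$, the function $g-\frac\alpha2|\cdot-b|^2$ attains its maximum at some $v$. Then (6) holds with $p=\alpha(v-b)$, and consequently $|v|\le1$. The image of $\Gamma$ under $v\mapsto v-\nabla g(v)/\alpha$ therefore contains $(1-1/\alpha)B$.

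This mapping is nonexpansive on $\Gamma$. Indeed, let $v,v'\in\Gamma$ have gradients $p,p'$. Put $h=(p'-p)/\alpha$ in (6), and bound the left side below by the tangent function at $v'$. This gives
$$\frac{|p'-p|^2}{2\alpha}\le g(v)-g(v')-p'\cdot(v-v').$$
Adding the same inequality with $v,v'$ exchanged yields $|p'-p|^2\le\alpha(p'-p)\cdot(v'-v)$, which implies nonexpansiveness.

It follows that $\Gamma$ fills at least the proportion $(1-1/\alpha)^n$ of $B$. By Alexandrov's theorem [14, Theorem 13.51], at almost every point $g$ has a second-order expansion whose symmetric, positive semidefinite matrix is the derivative of its gradient. On $\Gamma$, this matrix has norm at most $\alpha$ by (6). It equals $P$ wherever both are defined, so Fubini's theorem gives the first assertion. For the second, apply the same argument to $-\varphi(v,\cdot)$.

**Remark**

The constant $a_0$ is the Lipschitz constant of the multiplier as a function of $u$ alone. It equals $\|Q\|$ almost everywhere, which proves the assertion about $a_0$ in §1. The two sets in Proposition 2 must overlap if

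$$(1-1/\alpha)^n+(1-1/\beta)^m>1.\tag{7}$$

The construction in the next section works whenever (7) fails.

## 3. LAMINATED MONOTONE MAPPINGS

**Proposition 3**

*Let $\Omega\subset R^d$ be bounded and open, let $\xi,\nu\in R^d$ satisfy $\xi\cdot\nu\neq0$, and let $0<q<1$ and $\varepsilon>0$. There are a function $h$ on $R^d$ with Lipschitz gradient and disjoint open sets $\Omega_+,\Omega_-\subset\Omega$ with the following properties.*

*(a) Both $h$ and $\nabla h$ vanish outside $\Omega$, and $|\nabla h|\le\varepsilon$.*

*(b) The sets $\Omega_\pm$ cover $\Omega$ up to a null set. The function $h$ is smooth on them, and*
$$\|\nabla^2h-(1-q)\xi\xi^T\|<\varepsilon\ \text{ on }\Omega_+,\qquad \|\nabla^2h+q\,\xi\xi^T\|<\varepsilon\ \text{ on }\Omega_-.$$

*(c) Every point of $\Omega\setminus\Omega_-$ is an endpoint of a nonempty open segment that is parallel to $\nu$ and lies in $\Omega_+$.*

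**Proof**

We may assume $\varepsilon<|\xi|^2/2$. Let $J=\{t:\operatorname{dist}(t,\mathbb Z+\frac12)<q/4\}$. Let $\Psi$ be the continuously differentiable function of period $1$ and mean zero with $\Psi''=1_J-q/2$ in the sense of distributions. Put
$$\Theta(t,\delta)=\Psi(t+\delta)+\Psi(t-\delta),\qquad q/4\le\delta\le1/4.$$
For these $\delta$, if one of $t\pm\delta$ lies in $J$, the other lies outside $\bar J$. Moreover,

$$\Theta(t,1/4)=\tfrac14\Theta(2t,q/4),\tag{8}$$

since both sides are periodic, have mean zero and have the same second derivative.

Choose a smooth function $\delta:R\to[q/4,1/4]$ equal to $q/4$ on $(-\infty,1/3]$ and to $1/4$ on $[2/3,\infty)$. Choose a smooth function $\rho_0\ge0$ on $R^d$ that is positive exactly on $\Omega$. For small $\eta>0$, put $\rho=\eta\rho_0$ and $\lambda=-\log_2\rho$. For each integer $k$, define
$$h(w)=4^{-k}\,\Theta\big(2^k\xi\cdot w,\ \delta(\lambda(w)-k)\big)\qquad\text{where }k\le\lambda(w)\le k+1.$$
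By (8), consecutive formulas agree in a neighborhood of the points where they meet.

Let $t_\pm=2^k\xi\cdot w\pm\delta(\lambda-k)$. Since $2^k\le1/\rho\le2^{k+1}$, we have, uniformly in $k$ and $w$,
$$\nabla t_\pm=2^k(\xi+O(\eta)),\qquad \nabla^2t_\pm=4^kO(\eta^2).$$
Thus $h=O(\rho^2)$ and $\nabla h=O(\rho)$. For small $\eta$ the set where $t_+$ or $t_-$ lies in $\partial J$ is null, and off this set
$$\nabla^2h=\big(1_J(t_+)+1_J(t_-)-q\big)\xi\xi^T+O(\eta).$$
The extension of $h$ by zero therefore has a Lipschitz gradient and satisfies (a).

Define $\Omega_\pm$ as the sets of points of $\Omega$ near which $h$ is smooth and satisfies the respective inequality in (b). For small $\eta$, a point belongs to $\Omega_+$ if one of $t_\pm$ lies in $J$, and to $\Omega_-$ if neither lies in $\bar J$. This proves (b).

At a point of $\Omega\setminus\Omega_-$, one of $t_\pm$ lies in $\bar J$. Its derivative along $\nu$ is nonzero, so all sufficiently short displacements in one of the directions $\pm\nu$ put it in $J$. This proves (c).

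Now split $R^d=R^{n'}\times R^{m'}$ into $v$-coordinates and $u$-coordinates, with $n',m'\ge1$. Call $Z:R^d\to R^d$ *admissible* if it is Lipschitz and strongly monotone, and $|Z(w)-2w|\le1$ for all $w$. Call it a *saddle mapping* if $Z=(\nabla_v\phi,-\nabla_u\phi)$ for some function $\phi$.

We say that $Z$ has *slope $\theta$ in coordinate $i$* at $w$ if $|Z_i(w+te_i)-Z_i(w)|\ge\theta|t|$ for all small $t$ of at least one sign. Let $\Omega_0$ be the open ball of radius $2$ about the origin.

**Proposition 4**

*(a) Suppose $\alpha,\beta>1$ and $(1-1/\alpha)^{n'}+(1-1/\beta)^{m'}\le1$. Then there is an admissible saddle mapping which, at almost every point of $\Omega_0$, has slope $\alpha$ in some $v$-coordinate or slope $\beta$ in some $u$-coordinate. If $m'=1$, this can be arranged at every point of $\Omega_0$.*

*(b) There is an admissible mapping which, at almost every point of $\Omega_0$, has slope $n'$ in some $v$-coordinate and slope $m'$ in some $u$-coordinate.*

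**Proof**

We start with $Z(w)=2w$ and modify it finitely often. At each stage, $\Omega_0$ is covered up to a null set by finitely many disjoint open sets, called cells. Each cell carries a vector $c\ge0$ in $R^d$. On the cell, $Z$ is smooth and the symmetric part of $\nabla Z$ is close to $I+\operatorname{diag}(c)$. Initially the only cell is $\Omega_0$, with $c=(1,\dots,1)$.

A *move* splits a cell into two cells carrying nonnegative vectors

$$c^+=c+(1-q)(ae_i-be_j),\qquad c^-=c-q(ae_i-be_j),\tag{9}$$

where $i\ne j$, $a,b>0$ and $0<q<1$. To carry it out, put
$$\xi=\sqrt a\,e_i+\sqrt b\,e_j,\qquad \zeta=\sqrt a\,e_i-\sqrt b\,e_j,$$
and apply Proposition 3 to the cell with $\nu=e_i$. If $i$ is a $v$-index and $j$ a $u$-index, add $(\nabla_vh,-\nabla_uh)$ to $Z$. Otherwise add $\zeta(\xi\cdot\nabla h)/|\xi|^2$.

In either case the added derivative is close to $(1-q)\zeta\xi^T$ on $\Omega_+$ and to $-q\zeta\xi^T$ on $\Omega_-$. The symmetric part of $\zeta\xi^T$ is $ae_ie_i^T-be_je_j^T$, as (9) requires. Other cells are unaffected.

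Fewer than $2^d$ moves will be made. Choose the tolerances so that the total change in $Z$ is at most $1$ and the total error in the derivative is at most $1/2$. The resulting $Z$ is Lipschitz, and the symmetric part of $\nabla Z$ is at least $I/2$ almost everywhere. Hence $Z$ is admissible. On each cell,

$$\partial Z_i/\partial w_i\ge c_i\quad\text{for all }i.\tag{10}$$

For (a), we keep the $v$-entries of $c$ in $[0,\alpha]$ and the $u$-entries in $[0,\beta]$, and we preserve the value of

$$F(c)=\prod_{i\le n'}\Big(1-\frac{c_i}{\alpha}\Big)+\prod_{j>n'}\Big(1-\frac{c_j}{\beta}\Big).\tag{11}$$

By hypothesis this value is at most $1$. Call a cell *final* if some $v$-entry equals $\alpha$ or some $u$-entry equals $\beta$. Final cells are not split.

In any other cell, both products in (11) are positive, so both are less than $1$. There are thus a $v$-index $i$ and a $u$-index $j$ with $0<c_i<\alpha$ and $0<c_j<\beta$. As a function of these two entries, $F$ is affine with two negative coefficients. Its level line through $c$ therefore has negative slope, and it meets the boundary of $[0,\alpha]\times[0,\beta]$ in two points of the form (9). Make that move.

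Each new cell is final or has an additional zero entry, and zero entries are never altered. So all cells are final after at most $d$ generations. Every move has preserved the saddle property, and (10) gives the required slopes almost everywhere.

Suppose $m'=1$. At each move, either $c_i^+=\alpha$ or $c_j^+=0$. In the second case the second product in (11) is $1$, so the first vanishes, and again $c_i^+=\alpha$. Thus $\Omega_+$ is always final, and the cells $\Omega_-$ form a decreasing chain ending in a final cell. A point of $\Omega_0$ outside that last cell lies in $\Omega\setminus\Omega_-$ for some move. By Proposition 3(c), it is an endpoint of a segment parallel to $e_i$ on which $\partial Z_i/\partial w_i\ge\alpha$. Hence $Z$ has slope $\alpha$ there as well.

For (b), whenever two entries $c_i,c_j$ of the same kind are positive, make the move with $a=b=c_i+c_j$ and $q=c_i/(c_i+c_j)$. It replaces these entries by $(c_i+c_j,0)$ in one cell and by $(0,c_i+c_j)$ in the other. After $d-2$ generations, every cell has a $v$-entry equal to $n'$ and a $u$-entry equal to $m'$. Now apply (10).

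**Proposition 5**

*Let $Z$ be admissible, and let $n=n'+m'$ and $m\ge m'$. For $(v,u)\in W$, write $v'$ for the first $n'$ coordinates of $v$, and $u'$ for the first $m'$ coordinates of $u$. There is a normalized variational inequality with $X=R^n$, with $m$ affine constraints and with $A$ Lipschitz and strongly monotone, such that:*

*(a) $S$ is single-valued and Lipschitz on $W$;*

*(b) a slope $\theta$ of $Z$ at $(v',u')$ implies $a_\mu(v,u)\ge\mu^2\theta/4$ if it is in a $v$-coordinate, and $a_\mu(v,u)\ge\theta/4$ if it is in a $u$-coordinate;*

*(c) if $Z$ is a saddle mapping, the problem is a convex program.*

**Proof**

Write $Z=(Z^v,Z^u)$ and $x=(x',\sigma)\in R^{n'}\times R^{m'}$. The mapping $Z^v(\cdot,\sigma)$ is continuous and strongly monotone, so it has an inverse $V(\cdot,\sigma)$. With $\mathbf 1=(1,\dots,1)$, set
$$A(x',\sigma)=\big(V,\ Z^u(V,\sigma)+5\cdot\mathbf 1\big),\qquad V=V(x',\sigma).$$
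Between any two points, $\Delta A\cdot\Delta x=\Delta Z\cdot\Delta(V,\sigma)$. This is at least a positive constant times $|\Delta(V,\sigma)|^2$, while $|\Delta A|$ and $|\Delta x|$ are at most a constant times $|\Delta(V,\sigma)|$. So $A$ is strongly monotone and Lipschitz. If $Z$ is the saddle mapping of $\phi$, then $A$ is the gradient of
$$f_0(x',\sigma)=\max_{v'}\{v'\cdot x'-\phi(v',\sigma)\}+5\sum_j\sigma_j.$$

Take $f_j=-\sigma_j$ for $j\le m'$, and $f_j=-2$ for $j>m'$. For $v=(v',v'')$ and $(v,u)$ in a neighborhood of $W$, system (3) is solved by

$$x=\big(Z^v(v',u'),\ u'\big),\qquad y=\big(Z^u(v',u')-v''+5\cdot\mathbf 1,\ 0\big).\tag{12}$$

Indeed, on $W$ we have $|x|\le4$ and $|y-(5\cdot\mathbf 1,0)|\le4$, so the first $m'$ multipliers are positive. Strong monotonicity makes $x$ unique, and (3) then determines $y$.

Finally, replace $A(x)$ by $A(4x)$ and each constraint function $f_j(x)$ by $f_j(4x)$. This divides the pair (12) by $4$ and gives all the assertions.

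## 4. THE BEST CONSTANT IN CONVEX PROGRAMMING

**Theorem 1**

*Let $n,m\ge1$ and $\mu>0$, and use the notation (2).*

*(a) Every normalized convex program satisfies $a_\mu\le50\,\kappa(n,m,\mu)$ on at least the proportion $e^{-\ell/4}/14$ of $W$.*

*(b) If $n\ge2$ and $m\le n$, some normalized convex program satisfies $a_\mu\ge\kappa(n,m,\mu)/12$ almost everywhere in $W$. It has $X=R^n$, affine constraints, and a strongly convex objective with Lipschitz gradient. The program may depend on $\mu$.*

*(c) If $n\ge2$ and $m=1$, the inequality in (b) can be made to hold at every point of $W$.*

**Proof**

For (a), suppose first that $s\ge m$, and put $\alpha=2+8n/\ell$. By Proposition 2, $\|P\|\le\alpha$ on a proportion of $W$ at least
$$(1-1/\alpha)^n\ge e^{-2n/\alpha}\ge e^{-\ell/4}.$$
By Proposition 1, the inequality $\|M\|\le8e^{\ell/4}$ fails on a proportion at most $(e^2/8)e^{-\ell/4}$. Both bounds therefore hold on a proportion at least $e^{-\ell/4}/14$.

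In the matrix $DMD$ of (4), the upper left block is $\mu^2P$. The off-diagonal part and the lower right block each have norm at most $\sqrt{sm}\,\|M\|$. Since $\sqrt{sm}=L\ell e^{(1-\ell)/2}$ and $\ell e^{-\ell/4}\le4/e$, we obtain
$$a_\mu\le\mu^2\alpha+16\sqrt{sm}\,e^{\ell/4}\le2\mu^2+8L+64e^{-1/2}L\le50\kappa.$$
If $s<m$, exchange the two blocks and use $\beta=2+8m/\ell$. The same calculation gives $a_\mu\le2+8L+64e^{-1/2}L$.

For (b), put $m'=\min\{m,\lfloor n/2\rfloor\}$ and $n'=n-m'$. Then $m'\ge m/3$ and $n'\ge n/3$. If $L/3\le\max\{1,\mu^2\}$, apply Proposition 5 to $Z(w)=2w$. This gives $a_\mu\ge\max\{1,\mu^2\}/2\ge\kappa/6$ everywhere in $W$.

Otherwise $\kappa=L$, and the numbers $\alpha=L/(3\mu^2)$ and $\beta=L/3$ exceed $1$. Put $t=e^{\ell-1}\ge1$. Then
$$(1-1/\alpha)^{n'}+(1-1/\beta)^{m'}\le e^{-s/L}+e^{-m/L}=e^{-\ell}+e^{-\ell/t}\le\frac1{et}+1-\frac{1-e^{-1}}{t}\le1.$$
Propositions 4(a) and 5 now give a convex program with $a_\mu\ge\min\{\mu^2\alpha,\beta\}/4=L/12$ almost everywhere. If $m=1$, then $m'=1$ and the bound holds everywhere. This proves (b) and (c).

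**Remark 1**

The lower bounds limit the method itself, and not only the estimate of its rate. In the variables $z=(\mu x,y)$, the exact method is the proximal point algorithm for a maximal monotone operator $T$ whose inverse has Lipschitz constant $a_\mu$ at $0$ [1, §4].

In the examples above, for any $\theta<a_\mu$ there are points $z^0$ arbitrarily near the solution $\bar z$, and $r\in T(z^0)$, with $|z^0-\bar z|>\theta|r|$. The resolvent with parameter $c_k$ is nonexpansive and moves $z^0$ by at most $c_k|r|$. Hence $|z^k-z^0|\le|r|\sum_{j<k}c_j$. The error cannot be halved before the penalty parameters add up to $\theta/2$.

**Remark 2**

Theorem 1 shows how slowly $a_\mu$ may approach $a_0$. If $m>\theta\ge1$, then $L\le\theta$ exactly when
$$\mu^2n\le m\,e^{1-m/\theta}.$$
To guarantee a constant independent of the dimensions on a set of positive measure, as the usual multiplier method does, one must take $\mu\sqrt n$ bounded and, for large $m$, exponentially small in $m$.

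We have not determined whether the exceptional null set in (b) can be removed for all $m$.

## 5. THE BEST CONSTANT FOR VARIATIONAL INEQUALITIES

Proposition 2 depends on the existence of a value function. Without one, the logarithmic saving is lost.

**Theorem 2**

*Let $n,m\ge1$. Every normalized variational inequality satisfies*
$$a_\mu\le8\max\{\mu^2n,m\}\quad\text{for all }\mu>0$$
*on at least the proportion $1/14$ of $W$. If $n\ge2$ and $m\le n$, some normalized variational inequality satisfies*
$$a_\mu\ge\tfrac1{12}\max\{\mu^2n,m\}\quad\text{for all }\mu>0$$
*almost everywhere in $W$. It has $X=R^n$, affine constraints, and $A$ Lipschitz and strongly monotone.*

**Proof**

By (4), $a_\mu\le\max\{s,m\}\|M\|$. By Proposition 1, $\|M\|\le8$ on a proportion at least $1-e^2/8>1/14$. For the second assertion, choose $n'$ and $m'$ as in the proof of Theorem 1, and apply Propositions 4(b) and 5.

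## 6. ONE CONSTRAINT IN HILBERT SPACE

Now let $H$ be any real Hilbert space, and consider (P) with $m=1$. Theorem 1(c) suggests that no Lipschitz estimate survives, and we look for what replaces it.

A *box* of radius $R$ is a set $\{(v,u):|v-v_0|\le R,\ |u-u_0|\le R\}$. For a box $\mathcal B$, write $\frac34\mathcal B$ for the concentric box with three quarters of its radius. A *biaffine* function is a continuous affine function plus a term $u\,(k\cdot v)$. We call $k\in H$ its mixed coefficient.

**Proposition 6**

*Let $\phi$ be convex in $v$ and concave in $u$ on a box $\mathcal B$ of radius $R$, with $0\le\phi\le E$. For every integer $N\ge2$, there are a box $\mathcal B'\subset\frac34\mathcal B$ of radius $R/N^2$ and a biaffine function $b$ such that*
$$0\le\phi-b\le44E/N^3\quad\text{on }\mathcal B'.$$

**Proof**

We may assume that $\mathcal B$ is centered at the origin and $R=E=1$. Put $r=N^{-2}$. Let $\psi(v)$ be the mean of $\phi(v,\cdot)$ over $[-1/N,1/N]$, and choose $v$ maximizing $\psi(v)-8|v|^2$ over the unit ball to within $r^2$. Comparison with the origin gives $|v|\le1/2$. For $|h|\le r$, comparison with $v\pm h$ gives
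$$\psi(v+h)+\psi(v-h)-2\psi(v)\le18r^2.$$

Divide $[-1/N,1/N]$ into $N$ intervals of length $2r$. The function $\phi(v+h,u)+\phi(v-h,u)-2\phi(v,u)$ is nonnegative, so its mean on each interval is at most $18Nr^2=18/N^3$.

The slopes of the concave function $\phi(v,\cdot)$ on $[-1/2,1/2]$ lie in $[-2,2]$. In the interior of one of the $N$ intervals, say $J$, they therefore decrease by at most $4/N$. On $J$ this function exceeds its chord $\chi$ by at most $\frac14(2r)(4/N)=2/N^3$. Thus, for every $|h|\le r$, the function
$$G_h(u)=\phi(v+h,u)+\phi(v-h,u)-2\chi(u)$$
has mean at most $22/N^3$ on $J$. It is nonnegative and concave, so it nowhere exceeds twice its mean.

At each endpoint $u$ of $J$, choose a continuous affine function supporting $\phi(\cdot,u)$ at $v$. Let $b$ interpolate these two functions linearly in $u$, and let $\mathcal B'=\{v+h:|h|\le r\}\times J$. Concavity in $u$ gives $b\le\phi$ on $\mathcal B'$. Moreover,
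$$(\phi-b)(v+h,u)+(\phi-b)(v-h,u)=G_h(u)\le44/N^3.$$
This proves the estimate. The inclusion $\mathcal B'\subset\frac34\mathcal B$ follows from $|v|\le1/2$ and $N\ge2$.

**Theorem 3**

*(a) Consider a convex program (P) in a real Hilbert space with $m=1$. The interior of $\{w:S(w)\ne\emptyset\}$ has a dense subset of points $\bar w$ with the following property. The set $S(\bar w)$ is a single pair $\bar z$, and for every $0<\gamma<1/2$ there is a constant $C_\gamma$ such that*

$$|z-\bar z|\le C_\gamma|w-\bar w|^\gamma\quad\text{for all }w\text{ near }\bar w\text{ and all }z\in S(w).\tag{13}$$

*(b) Let $H=L^2(0,1)$ and $X=\{x:0\le x\le1\}$, with*
$$f_0(x)=\frac12\int_0^1\Big(\int_0^tx\Big)^2dt-\int_0^1x,\qquad f_1(x)=\int_0^1x-\frac12.$$
*Whenever $|\bar v|<1/4$ and $|\bar u|<1/4$, the set $S(\bar w)$ is nonempty, but (13) fails for every $\gamma>1/2$, even with $\operatorname{dist}(z,S(\bar w))$ on the left. In particular, $a_\mu(\bar w)=\infty$ for all $\mu>0$.*

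**Proof**

For (a) we use an iteration of Campanato's type. A maximal monotone operator is locally bounded at interior points of its domain [15]. By (5), $\varphi$ is therefore bounded on every sufficiently small box $\mathcal B_0$ about such a point. Let $R$ be the radius of $\mathcal B_0$, and choose constants $b_0$ and $E>0$ with $0\le\varphi-b_0\le E$ there.

Subtracting a biaffine function preserves convexity in $v$ and concavity in $u$. We can thus apply Proposition 6 repeatedly, with $N=2^j$ at step $j$. Put $\Pi_j=2^{j(j+1)/2}$. We obtain boxes $\mathcal B_j\subset\frac34\mathcal B_{j-1}$ of radii $R_j$, and biaffine functions $b_j$, such that
$$R_j=R\,\Pi_j^{-2},\qquad 0\le\varphi-b_j\le E_j:=44^jE\,\Pi_j^{-3}\ \text{ on }\mathcal B_j.$$

Below, $C$ denotes constants independent of $j$. Since $|b_{j+1}-b_j|\le E_j+E_{j+1}$ on $\mathcal B_{j+1}$, a mixed second difference shows that the mixed coefficients satisfy
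$$|k_{j+1}-k_j|\le(E_j+E_{j+1})/R_{j+1}^2.$$
As $\Pi_{j+1}/\Pi_j=2^{j+1}$, summation gives $|k_j|\le C^{j+1}\Pi_j$.

Let $w\in\mathcal B_{j+1}$ and $(x,y)\in S(w)$. Applying (5) with displacements of length $R_j/4$, we see that each component of $(x,-y)-\nabla b_j(w)$ has norm at most $4E_j/R_j$. Hence

$$\operatorname{diam}S(\mathcal B_{j+1})\le C\big(E_j/R_j+|k_j|R_{j+1}\big)\le C^{j+1}/\Pi_j.\tag{14}$$

The boxes shrink to a point $\bar w$, and (14) shows that $S(\bar w)$ is a single pair $\bar z$. Since $\bar w\in\frac34\mathcal B_{j+1}$, the ball of radius $R_{j+1}/4$ about $\bar w$ lies in $\mathcal B_{j+1}$. If $R_{j+2}/4<|w-\bar w|\le R_{j+1}/4$ and $z\in S(w)$, it follows that
$$|z-\bar z|\le C^{j+1}|w-\bar w|^{1/2},\qquad j=O\Big(\sqrt{\log(1/|w-\bar w|)}\Big).$$
This implies (13). As $\mathcal B_0$ was an arbitrarily small box about an arbitrary interior point, such points $\bar w$ are dense.

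Part (b) rests on the bathtub principle [16, Theorem 1.14]. We have $\nabla f_0(x)=Gx-1$, where $(Gx)(t)=\int_t^1\big(\int_0^\tau x\big)\,d\tau$. Note that $\|Gx\|_2\le\|x\|_1$, and that $0\le Gx\le1/2$ for $x\in X$.

Weak compactness and strict convexity give a unique solution $\bar x$. A multiplier $\bar y$ exists because $x=0$ is strictly feasible. With $g=\bar v+1-G\bar x$, the condition $g-\bar y\in N_X(\bar x)$ says that, almost everywhere, $\bar x=1$ where $g>\bar y$ and $\bar x=0$ where $g<\bar y$.

If $\bar y$ were zero, then $\bar x=1$ on $\{\bar v>-1/2\}$, a set of measure greater than $3/4$. This would violate the constraint. So $\bar y>0$, and $\int\bar x=1/2-\bar u>1/4$.

For every small $r>0$ there are $x\in X$ and $y\ge\bar y$ such that

$$g-y\in N_X(x),\qquad \|x-\bar x\|_1\le r,\qquad \|x-\bar x\|_2\ge\tfrac12\sqrt r.\tag{15}$$

To see this, suppose first that $\{0<\bar x<1\}$ has positive measure. On this set $g=\bar y$. Keep $y=\bar y$, and on a subset of measure $r$ move $\bar x$ to the farther endpoint of $[0,1]$. In the remaining case, $\bar x$ is the indicator function of a set $U$. Choose $y\ge\bar y$ and $U'\subset U$ of measure $r$, with $g\le y$ on $U'$ and $g\ge y$ on $U\setminus U'$. Let $x$ be the indicator function of $U\setminus U'$.

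By (15), $(x,y)\in S(w)$ for
$$w=\Big(\bar v+G(x-\bar x),\ \ \bar u-\int(x-\bar x)\Big),$$
and $|w-\bar w|\le2r$. Since $\bar x$ is the only solution at $\bar w$, the distance from $(x,y)$ to $S(\bar w)$ is at least $\sqrt r/2$. Letting $r\searrow0$ proves (b).

**Remark**

In the program of part (b), for each fixed $v$ the constant $a_0$ is still finite for almost every $u$ in the stated range, because the multiplier is a monotone function of one real variable. Thus the generic finiteness of $a_0$ persists while that of $a_\mu$ fails at every small perturbation. Theorem 3 leaves open the endpoint $\gamma=1/2$ and the critical exponent for $m\ge2$.
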